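\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Bh}{\widehat{\mathbf{B}}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\omegab}{\boldsymbol\omega}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
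\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hmix}{H^1_{\mathrm{mix}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Cauchy Random Features Learn Lipschitz Operators\\ in Sobolev Space at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature operator learning replaces the training of a neural operator by one linear solve. Its known error bounds either place the target in a smoothness class tied to the kernel, or contain constants that depend on the mesh and on the trained model. We prove a bound with universal constants for min-norm interpolation with isotropic Cauchy features. The target is only assumed to be Lipschitz. On the unit ball of $\Hmix([0,1]^d)$, $M$ samples give a mean error of order $(\log\log M)^{d-1}/\log M$ plus discretization errors, and no method does better in the worst case. It suffices to use $O(M\log M)$ features if the inputs are well separated, or, for every input distribution, if a ridge is added. For tensor-product Cauchy features with a ridge, we obtain the same rate up to one factor of $\log\log M$.
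\end{abstract}

\section{Introduction}

Many computations require the solution of one partial differential equation for a large number of coefficients or initial states. Operator learning fits the solution map once, from examples. In the encoder-decoder approach \cite{BDHO}, inputs and outputs are sampled on meshes and a regression is solved between the resulting vectors. Random features \cite{RR} make this regression a linear problem. Its dimension is the number of mesh points, so an error bound is useful on fine meshes only if it does not depend on the dimension.

Liao, Needell and Schaeffer \cite{LNS} proposed min-norm interpolation with tensor-product Cauchy features for Lipschitz operators. For functions of $d$ variables, their Theorem 3.1 bounds the squared error by $O(N^{-1}+h_X^2+h_X^d)\|f\|_\rho^2$, where $N$ is the number of features and $\|f\|_\rho$ is a reproducing kernel Hilbert space (RKHS) norm. For operators, their Theorem 4.3 gives the error
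\begin{equation}\label{old}
O\big(N^{-1/2}+h_X+h_X^{d/2}+h_Y+h_Y^{d/2}+h_{\mathbf u}\big).
\end{equation}
Here $h_X$, $h_Y$ and $h_{\mathbf u}$ are the fill-in distances of the two meshes and of the $M$ training inputs. The constants in \eqref{old} contain $\sqrt M$, the size of the output mesh, and the Lipschitz constant of a random feature interpolant, which is assumed rather than estimated. Moreover, the features must have such a large scale that their Gram matrix is close to the identity. In that regime the method does not learn even a constant (Remark \ref{rem:old}). Yu and Schaeffer \cite{YS} add regularization and allow Student's $t$ laws, including the isotropic Cauchy law. Their analysis uses the same regime.

Other guarantees ask more of the target. The kernel bounds in \cite{BDHO,WLSS} assume that the encoded map lies in an RKHS whose Sobolev order exceeds half the encoded dimension. The rates in \cite{LN,NM,SYZ} rest on source conditions for the kernel. Lipschitz continuity does not supply these hypotheses. For Lipschitz operators, algebraic rates are impossible \cite{KLM,AMP}. Minimax bounds for a fixed input law with independent coordinates are given in \cite{AMP,Liu}. For arbitrary laws, the nearest neighbor rule has an error governed by covering numbers \cite{KP}. We show that the random feature interpolant achieves this rate as well. To our knowledge, this was not known even for kernel interpolation. Its analyses in \cite{RZ,LRZ} concern fixed dimension, or dimension polynomial in the sample size.

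Our contributions are as follows.
\begin{itemize}
\item {\bf Dimension-Free Error Analysis.} We bound the leave-one-out error of min-norm interpolation with isotropic Cauchy features on arbitrary point sets (Theorems \ref{main} and \ref{fill}). The constants are universal, and nothing is assumed about the trained model.
\item {\bf Optimal Rate for Operator Learning.} For the input class of \cite{LNS}, we prove a mean error of order $(\log\log M)^{d-1}/\log M$ plus mesh errors, and a matching lower bound (Theorem \ref{sobolev}). With well-separated inputs or with a ridge, this gives a bound of the form $h_{\mathbf u}+h_X+h_Y$ whose constant depends on neither $M$ nor the meshes. The width is still $N=O(M\log M)$.
\item {\bf Tensor-Product Features.} With a ridge and a suitable scale, the feature law of \cite{LNS} attains this rate up to one factor of $\log\log M$ (Theorems \ref{product} and \ref{sobolev}).
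\end{itemize}
The bound \eqref{old} is stated for each test input, while ours average over the test input. Remark \ref{rem:point} shows that a dimension-free bound for the interpolant cannot hold pointwise.

Section \ref{S2} describes the method. Section \ref{S3} treats regression in $\R^n$, and Section \ref{S4} applies it to operators.

{\bf Notations.} We write $[m]=\{1,\dots,m\}$. The constants $C,c>0$ are universal, and $C_d,c_d$ depend only on $d$. The symbols $Z$ and $\Zb$ denote independent standard normal variables in $\R$ and $\R^n$. The positive semidefinite order is $\preceq$, and $\Bb^{\circ p}$ is the entrywise $p$-th power of $\Bb$. For a complex Hilbert space $\Hc$ and $\cb\in\Hc^m$, put $\cb^*\Bb\cb=\sum_{j,l}\Bb_{jl}\langle c_l,c_j\rangle$. Matrix inequalities carry over to these forms by expansion in a basis of $\Hc$.

\section{Problem Statement}\label{S2}

\begin{assumption}\label{A:G}
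The input space $\Uc$ is a real Hilbert space of functions on a domain $D_\Uc$ of finite volume. It has bounded point evaluations and embeds compactly in $L^2(D_\Uc)$. Its closed unit ball is $\Kc$. The output space $\Vc$ is a space of functions in $L^2(D_\Vc)$. The operator $G:\Kc\to\Vc$ satisfies
\[
\|G(u)-G(u')\|_{L^2}\le L\|u-u'\|_{L^2}.
\]
\end{assumption}

We write $\|G\|_\infty=\sup_{u\in\Kc}\|G(u)\|_{L^2}$.

\begin{problem}
Let $u_1,\dots,u_M,u$ be independent samples from an unknown probability measure $\mu$ on $\Kc$. From mesh values of $u_j$ and $G(u_j)$, construct $\hat G$ for which $\E\|G(u)-\hat G(u)\|_{L^2}$ is small.
\end{problem}

\subsection{Operator learning framework}
Partition $D_\Uc$ into cells $D_1,\dots,D_n$ of positive volume, with collocation points $t_i\in D_i$. Define
\[
S_\Uc u=\big(\sqrt{\vol(D_i)}\,u(t_i)\big)_{i\in[n]},\qquad
R_\Uc\xb=\sum_{i=1}^n \frac{x_i}{\sqrt{\vol(D_i)}}\one_{D_i}.
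\]
The map $R_\Uc$ is an isometry from $\R^n$ into $L^2$ and is used only in the analysis. Let $S_\Vc$ sample the outputs on a mesh, and let $R_\Vc$ be any linear recovery map. Examples are the random feature map of \cite{LNS} and the finite element map of \cite{YS}. The discretization errors are
\[
\eps_\Uc=\sup_{u\in\Kc}\|u-R_\Uc S_\Uc u\|_{L^2},\qquad
\eps_\Vc=\sup_{u\in\Kc}\|G(u)-R_\Vc S_\Vc G(u)\|_{L^2}.
\]

\subsection{Random Feature Operator Learning}
The isotropic Cauchy law with scale $\gamma>0$ is the law of $\gamma\Zb/|Z|$. Its density and characteristic function are
\begin{equation}\label{law}
\rho_\gamma(\omegab)=\frac{b_n\,\gamma}{(\gamma^2+\|\omegab\|_2^2)^{(n+1)/2}},\qquad
e^{-\gamma\|\xb\|_2}=\E\exp\Big(-\frac{\gamma^2\|\xb\|_2^2}{2Z^2}\Big),
\end{equation}
where $b_n$ depends only on $n$. The tensor-product law has the same marginals but independent coordinates. Its characteristic function is $e^{-\gamma\|\xb\|_1}$.

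Draw $\omegab_1,\dots,\omegab_N$ independently from one of these laws. Given data $(\xb_j,y_j)\in\R^n\times\Hc$ and $\lambda\ge0$, set $\Ab_{jk}=\exp(i\langle\omegab_k,\xb_j\rangle)$ and
\begin{equation}\label{est}
f^\sharp(\xb)=\sum_{k=1}^N c_k^\sharp\exp(i\langle\omegab_k,\xb\rangle),\qquad
\cb^\sharp=\Ab^*(\Ab\Ab^*+\lambda N\Ib)^{-1}\yb .
\end{equation}
For $\lambda=0$ this is the min-norm interpolant. For $\lambda>0$, the vector $\cb^\sharp$ minimizes $\|\Ab\cb-\yb\|^2+\lambda N\|\cb\|^2$. The operator estimate is $\hat G=R_\Vc\circ f^\sharp\circ S_\Uc$, with $f^\sharp$ trained on the pairs $(S_\Uc u_j,S_\Vc G(u_j))$.

\section{Random Feature Generalization Error}\label{S3}

\subsection{Set-up and Notations}
Fix $m\ge3$, points $X=(\xb_j)_{j\in[m]}$ in $\R^n$, labels $\yb\in\Hc^m$, and $\delta\in(0,1)$. Let $f^\sharp_{-j}$ be the model \eqref{est} trained with the same features on all pairs except the $j$-th. We study the leave-one-out residuals
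\[
r_j=y_j-f^\sharp_{-j}(\xb_j).
\]
For independent, identically distributed data, the expectation of $\frac1m\sum_j\|r_j\|$ is exactly the expected test error after training on $m-1$ samples.

Let $\Kb_\gamma$ be the matrix with entries $e^{-\gamma\|\xb_j-\xb_l\|_2}$. For the tensor-product law, replace $\|\cdot\|_2$ by $\|\cdot\|_1$. Put
\[
\Bb=\frac{\Kb_\gamma+\lambda\Ib}{1+\lambda},\qquad
\Bh=\frac{N^{-1}\Ab\Ab^*+\lambda\Ib}{1+\lambda}.
\]
Both matrices have unit diagonal, and $\E\Bh=\Bb$. Under our assumptions $\Bb$ will be positive definite. All bounds in this section hold on the event
\begin{equation}\label{event}
\tfrac12\Bb\preceq\Bh\preceq\tfrac32\Bb,
\end{equation}
which does not involve the labels. Define the conditional variances and the energy of the labels by
\begin{equation}\label{energy}
v_j=\frac1{(\Bb^{-1})_{jj}}\in(0,1],\qquad
\Ec(\yb)=(\yb^*\Bb^{-1}\yb)^{1/2}=\sup_{\cb^*\Bb\cb\le1}\Big|\sum_j\langle y_j,c_j\rangle\Big|.
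\end{equation}
For the isotropic law, \eqref{law} gives $\rho_\beta\le(\beta/\gamma)\rho_\gamma$ whenever $\beta\ge\gamma$. Hence, in every dimension,
\begin{equation}\label{dom}
\Kb_\beta\preceq(\beta/\gamma)\Kb_\gamma\qquad(\beta\ge\gamma).
\end{equation}

\subsection{Main Results}

\begin{assumption}\label{A:data}
The features follow the isotropic law $\rho_\gamma$, and $0\le\lambda\le1$. For some $q\ge0$ we have $\|\xb_j-\xb_l\|_2\ge q$ whenever $j\ne l$. Finally,
\begin{equation}\label{width}
\kappa:=\lambda+\min\Big\{1,\frac{\gamma q}{\sqrt{\log m}}\Big\}>0,\qquad
N\ge\frac{120\,m}{\kappa}\log\frac{2m}{\delta}.
\end{equation}
\end{assumption}

Our main theorem concerns points in an ellipsoid, such as a sampled Sobolev ball.

\begin{theorem}[{\bf Generalization Error Bound}]\label{main}
Let Assumption \ref{A:data} hold. Suppose that $X\subset\{\Sigma^{1/2}\zb:\|\zb\|_2\le1\}$ for a matrix $\Sigma\succeq0$, and that $h>0$ satisfies
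\begin{equation}\label{cond}
\det(\Ib+h^{-2}\Sigma)\le m^{1/4},\qquad
\lambda\le\tau:=\frac{\gamma h}{\sqrt{\log m}}\le1 .
\end{equation}
With probability at least $1-\delta$, the following holds for every $L$-Lipschitz map $f:X\to\Hc$ and all labels with $\|y_j-f(\xb_j)\|\le\eps$:
\[
\frac1m\sum_{j=1}^m\|r_j\|\le C\Big(Lh+\|f\|_\infty m^{-3/16}+\sqrt{\tau/\kappa}\;\eps\Big).
\]
\end{theorem}

The estimator does not use $\Sigma$. For exact labels and $\lambda=0$, the bound is the same at every scale $\gamma\le\sqrt{\log m}/h$. At the largest such scale, $N=O(m\log(m/\delta))$ suffices if $q\ge ch$, or if $\lambda=1$. In both cases $\tau/\kappa\le C$.

The next theorem is better suited to data of low intrinsic dimension. For $X\subset D$, the fill-in distance is $h_X=\max_{\xb\in D}\min_j\|\xb-\xb_j\|_2$. If $f(\xb)=\int\alpha(\omegab)e^{i\langle\omegab,\xb\rangle}\rho_\gamma(\omegab)\,d\omegab$, write $\|f\|_\rho=\|\alpha\|_{L^2(\rho_\gamma)}$.

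\begin{theorem}[{\bf Bound by the Fill-in Distance}]\label{fill}
Let Assumption \ref{A:data} hold with $\lambda=0$, and let $X$ lie in a compact connected set $D$. With probability at least $1-\delta$, the labels $y_j=f(\xb_j)$ give
\[
\Big(\frac1m\sum_{j=1}^m\|r_j\|^2\Big)^{1/2}\le
\begin{cases}
C\sqrt{\gamma h_X/m}\;\|f\|_\rho&\text{if }\|f\|_\rho<\infty,\\[2pt]
CLh_X\log^{3/2}m+C(\gamma h_X+m^{-1})\|f\|_\infty&\text{if $f$ is $L$-Lipschitz.}
\end{cases}
\]
\end{theorem}

For the tensor-product law, let $H(a)$ be the logarithm of the least number of closed balls of radius $a$ that cover $X$ in the norm $\sqrt n\,\|\cdot\|_\infty$. On a uniform mesh of the unit cube, this norm is the largest absolute function value.

\begin{theorem}[{\bf Tensor-Product Features}]\label{product}
Let $h>0$ satisfy $H(h)\le\frac14\log m$. Use the tensor-product law with $\gamma=\log m/(8h\sqrt n)$, $\lambda=1$ and $N\ge120\,m\log(2m/\delta)$. With probability at least $1-\delta$, all $f$ and $\yb$ as in Theorem \ref{main} satisfy
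\[
\frac1m\sum_{j=1}^m\|r_j\|^2\le CL^2\Big(h^2+\frac{h}{\log m}\int_h^\infty H(a)\,da\Big)+\frac{C\|f\|_\infty^2}{\sqrt m}+C\eps^2 .
\]
\end{theorem}

\begin{remark}\label{rem:old}
The hypotheses of \cite{LNS,YS} force $\|N^{-1}\Ab\Ab^*-\Ib\|_2\le2\eta$ with high probability. Take $\eta<1/2$, $\lambda=0$ and $y_j=1$. Formula \eqref{loo} below gives
\[
\frac1m\sum_j|r_j|\ge\frac{1-2\eta}{m}\,\yb^*\Bh^{-1}\yb\ge\frac{1-2\eta}{1+2\eta},
\]
for every $m$ and $N$. This is why \eqref{event} compares $\Bh$ with $\Bb$ instead of $\Ib$.
\end{remark}

\begin{remark}\label{rem:point}
Let $m\ge4$ be even, $y_j=(-1)^j$, and $\xb_j=\eb_j+m^{-1/2}y_j\eb_0\in\R^{m+1}$. These labels are $\sqrt2$-Lipschitz. A direct calculation gives $\Kb_1\yb=\zeta\yb$ with $0<\zeta\le2$. As $N\to\infty$, the value of the interpolant with $\gamma=1$ at $\eb_0$ therefore tends almost surely to
\[
\frac m{2\zeta}\Big(e^{-\sqrt{1+(1-m^{-1/2})^2}}-e^{-\sqrt{1+(1+m^{-1/2})^2}}\Big)\ge c\sqrt m .
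\]
Yet $\eb_0$ is within distance $2$ of every sample. Thus the averages in Theorem \ref{fill} cannot be replaced by the error at an arbitrary test point.
\end{remark}

\subsection{Approximation Error Bound}
In this subsection and the next, Assumption \ref{A:data} is in force. We first bound the energy of Lipschitz labels by approximating them at a sequence of scales.

Let $p_j^\sigma$ be the density of $\xb_j+\sigma\Zb$, and set
\[
p_*^\sigma=\max_jp_j^\sigma,\qquad W(\sigma)=\int_{\R^n}p_*^\sigma,\qquad T_\sigma g(\xb)=\E g(\xb+\sigma\Zb).
\]
The number $W(\sigma)$ is known as the Shtarkov integral, or the Wills functional, of $X$; see \cite{Mou}. Let $V_j$ be the Voronoi cells of the distinct points of $X$. Then
\[
W(\sigma)=\sum_j\Pbb(\xb_j+\sigma\Zb\in V_j),
\]
where repeated points are counted once. Hence $1\le W\le m$. Since $V_j$ is convex and contains $\xb_j$, the function $W$ is nonincreasing.

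\begin{theorem}[{\bf Energy of Lipschitz Labels}]\label{approx}
Let $f:X\to\Hc$ be $L$-Lipschitz and $\mathbf f=(f(\xb_j))_j$. For $0<\sigma\le1/\gamma$ and $\sigma_k=2^{-k}\sigma$,
\[
\Ec(\mathbf f)\le\frac C{\sqrt\gamma}\Big(\|f\|_\infty\sqrt{\frac{W(\sigma)}{\sigma}}+L\sqrt{\log m}\sum_{k\ge1}\sqrt{\sigma_kW(\sigma_k)}\Big).
\]
\end{theorem}

We need two lemmas.

\begin{lemma}\label{smooth}
The matrix $\Ob_\sigma$ with entries $\int\min(p_j^\sigma,p_l^\sigma)$ is positive semidefinite. For bounded measurable $g:\R^n\to\Hc$ and $\cb\in\Hc^m$,
\begin{equation}\label{overlap}
\Big|\sum_j\langle T_\sigma g(\xb_j),c_j\rangle\Big|^2\le(\cb^*\Ob_\sigma\cb)\int\|g\|^2p_*^\sigma .
\end{equation}
If $\sigma\le1/\gamma$, then $\int_1^2\Ob_{\theta\sigma}\,d\theta\preceq C(\gamma\sigma)^{-1}\Bb$.
\end{lemma}
\begin{proof}
Let $E_j=\{(\zb,t):0<t<p_j^\sigma(\zb)\}$. Then $\Ob_\sigma$ is the Gram matrix of the functions $\one_{E_j}$. The sum in \eqref{overlap} equals
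\[
\int_{\bigcup_jE_j}\Big\langle g(\zb),\sum_jc_j\one_{E_j}(\zb,t)\Big\rangle\,d\zb\,dt,
\]
so \eqref{overlap} is the Cauchy-Schwarz inequality.

With $r=\|\xb_j-\xb_l\|_2$, we have $(\Ob_\sigma)_{jl}=\Pbb(2\sigma|Z|>r)$. Let $\Theta$ have density $4\theta e^{-2\theta^2}$ on $(0,\infty)$ and be independent of $Z$. The characteristic function of $2\Theta Z$ is $1/(1+s^2)$, so $\Pbb(2\Theta\sigma|Z|>r)=e^{-r/\sigma}$. Thus $\E\Ob_{\Theta\sigma}=\Kb_{1/\sigma}$. The density of $\Theta$ is bounded below on $[1,2]$. The last claim now follows from \eqref{dom} and $\Kb_\gamma\preceq2\Bb$.
\end{proof}

\begin{lemma}\label{step}
Let $\Pi(\zb)$ be the point of $X$ nearest to $\zb$, with ties broken by index, and let $g=f\circ\Pi$. For every $\sigma>0$,
\[
\int\|g-T_{\sqrt3\sigma}g\|^2p_*^\sigma\le96L^2\sigma^2W(\sigma)\log m .
\]
\end{lemma}
\begin{proof}
Let $\Zb'$ be an independent copy of $\Zb$, and put $\Delta_j=\|\Pi(\xb_j+\sigma\Zb+\sqrt3\sigma\Zb')-\xb_j\|_2$. Almost everywhere on $V_j$ we have $g=f(\xb_j)$ and $p_*^\sigma=p_j^\sigma$. By Jensen's inequality, the integral is at most
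\[
L^2\sum_j\E\big[\one\{\xb_j+\sigma\Zb\in V_j\}\Delta_j^2\big].
\]
The total perturbation has covariance $4\sigma^2\Ib$. It crosses the bisector between $\xb_j$ and a different point $\xb_l$ with probability at most $\exp(-\|\xb_j-\xb_l\|_2^2/(32\sigma^2))$. Therefore $\Pbb(\Delta_j^2>t)\le me^{-t/(32\sigma^2)}$, and integration gives
\[
\E(\Delta_j^2-64\sigma^2\log m)_+\le32\sigma^2/m.
\]
The sum is thus at most $64\sigma^2W(\sigma)\log m+32\sigma^2$, and $W(\sigma)\log m\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
The function $g=f\circ\Pi$ is bounded and equals $f(\xb_j)$ near $\xb_j$. Since $T_{2s}=T_sT_{\sqrt3s}$, for each $\theta\in[1,2]$ we have the telescoping series
\[
f(\xb_j)=T_{\theta\sigma}g(\xb_j)+\sum_{k\ge1}T_{\theta\sigma_k}\big(g-T_{\sqrt3\theta\sigma_k}g\big)(\xb_j).
\]
Apply \eqref{overlap} to every term. Lemma \ref{step} and the monotonicity of $W$ give
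\[
\Big|\sum_j\langle f(\xb_j),c_j\rangle\Big|\le\|f\|_\infty\sqrt{W(\sigma)\,\cb^*\Ob_{\theta\sigma}\cb}
+CL\sqrt{\log m}\sum_{k\ge1}\sigma_k\sqrt{W(\sigma_k)\,\cb^*\Ob_{\theta\sigma_k}\cb}.
\]
Integrate over $\theta\in[1,2]$. If $\cb^*\Bb\cb\le1$, Jensen's inequality and Lemma \ref{smooth} bound $\int_1^2\sqrt{\cb^*\Ob_{\theta\sigma_k}\cb}\,d\theta$ by $C(\gamma\sigma_k)^{-1/2}$ for all $k\ge0$. Conclude by \eqref{energy}.
\end{proof}

\subsection{Estimation Error Bound}
We now convert energy into prediction error. The first step is to show that \eqref{event} is likely. Its eigenvalue estimate is in the spirit of \cite{Ball}.

\begin{theorem}[{\bf Relative Concentration of the Feature Matrix}]\label{conc}
We have $\Bb\succeq(\kappa/12)\Ib$, and \eqref{event} holds with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $\Gamma_s\succeq0$ be the matrix with entries $e^{-s\|\xb_j-\xb_l\|_2^2}$. By \eqref{law},
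\begin{equation}\label{mix}
\Kb_\gamma=\E\,\Gamma_{\gamma^2/(2Z^2)}.
\end{equation}
If $q>0$ and $s\ge q^{-2}\log(2m)$, Gershgorin's theorem gives $\Gamma_s\succeq\Ib/2$. Since $\Pbb(|Z|\le t)\ge\frac23\min\{1,t\}$, we obtain
\[
\Kb_\gamma\succeq\frac12\,\Pbb\Big(|Z|\le\frac{\gamma q}{\sqrt{2\log(2m)}}\Big)\Ib\succeq\frac16\min\Big\{1,\frac{\gamma q}{\sqrt{\log m}}\Big\}\Ib .
\]
This also holds for $q=0$, and the first claim follows.

The matrix Chernoff bound \cite[Theorem 1.1]{Tro} implies the following. Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $R$, and that their sum has mean $\Ib$. Then the sum has spectrum in $[\frac12,\frac32]$, except with probability at most $2me^{-1/(10R)}$. Each column of $\Ab$ has squared norm $m$. Hence $\Bb^{-1/2}\Bh\Bb^{-1/2}$ is such a sum with $R=12m/(\kappa N)$, and \eqref{width} applies.
\end{proof}

Interpolation need not be stable in the maximum norm. The next result provides the stability that we use instead.

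\begin{theorem}[{\bf Bound on Estimation Error}]\label{stab}
On the event \eqref{event}, all $s>0$ and $\yb\in\Hc^m$ satisfy
\[
\sum_{j:\,v_j\le s}\|r_j\|^2\le Cs\,\Ec(\yb)^2 .
\]
\end{theorem}

The usual power function estimate bounds each single term of this sum by $Cs\,\Ec(\yb)^2$. The theorem gives the same bound for the whole sum. It rests on the following lemma. The first step of its proof is related to Oppenheim's inequality \cite{Opp}. The second echoes the use of products of dual functions in interpolation theory \cite{SS}.

\begin{lemma}\label{had}
Let $p\ge1$ be an integer, and suppose that $v_j\ge1/p$ for all $j\in J$. Then
\[
0.39\,\diag(\one_J)\preceq\Bb^{\circ2p}\preceq2p\,\Bb .
\]
\end{lemma}
\begin{proof}
With $\vartheta=1/(1+\lambda)$, we have
\begin{equation}\label{power}
\Bb^{\circ2p}=\vartheta^{2p}\Kb_{2p\gamma}+(1-\vartheta^{2p})\Ib .
\end{equation}
The upper bound follows from \eqref{dom} and $1-\vartheta^{2p}\le2p(1-\vartheta)$.

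Write $\Bb$ as the Gram matrix of unit vectors $\phi_l$, and let $F_j$ be the span of those with $l\ne j$. Then $v_j=\operatorname{dist}(\phi_j,F_j)^2$. The matrix $\Qb=\Bb^{\circ p}$ is the Gram matrix of the tensors $\phi_l^{\otimes p}$. For $l\ne j$ these lie in $F_j^{\otimes p}$. The projection of $\phi_j^{\otimes p}$ on that space has squared norm $(1-v_j)^p$. Hence $\Qb$ is invertible and
\[
w_j:=1/(\Qb^{-1})_{jj}\ge1-(1-v_j)^p .
\]
In particular, $w_j^2\ge(1-1/e)^2>0.39$ for $j\in J$.

Next, $\Bb^{\circ2p}$ is the Gram matrix of $\chi_l=\Qb^{1/2}\eb_l\otimes\Qb^{1/2}\eb_l$. The vectors $\eta_j=\sqrt{w_j}\,\Qb^{-1/2}\eb_j\otimes\eb_j$ are orthonormal. We have $\langle\chi_l,\eta_j\rangle=0$ for $l\ne j$, and $\langle\chi_j,\eta_j\rangle=\sqrt{w_j}\,(\Qb^{1/2})_{jj}$. Jensen's inequality for $t\mapsto t^{-1/2}$, applied to the spectral measure of $\Qb^{-1}$ at $\eb_j$, gives $(\Qb^{1/2})_{jj}\ge\sqrt{w_j}$. By Bessel's inequality, every scalar vector $\cb$ satisfies
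\[
\cb^*\Bb^{\circ2p}\cb=\Big\|\sum_lc_l\chi_l\Big\|^2\ge\sum_jw_j^2|c_j|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Block inversion gives the standard leave-one-out formula \cite{Rip}
\begin{equation}\label{loo}
r_j=\frac{c_j}{(\Bh^{-1})_{jj}},\qquad\cb=\Bh^{-1}\yb .
\end{equation}
On \eqref{event}, it follows that $\|r_j\|\le\frac32v_j\|c_j\|$ and
\begin{equation}\label{cBc}
\cb^*\Bb\cb\le2\,\yb^*\Bh^{-1}\yb\le4\,\Ec(\yb)^2.
\end{equation}
For $p=2,4,8,\dots$, let $J_p=\{j:1/p<v_j\le2/p\}$. Lemma \ref{had} yields
\[
\sum_{j\in J_p}\|r_j\|^2\le\frac9{p^2}\sum_{j\in J_p}\|c_j\|^2\le\frac9{p^2}\cdot6p\,\cb^*\Bb\cb\le\frac{216}p\,\Ec(\yb)^2 .
\]
Only classes with $1/p<s$ meet $\{j:v_j\le s\}$. Sum the geometric series.
\end{proof}

We still need to bound the variances. For any $l\ne j$, projecting $\phi_j$ on $\phi_l$ gives
\begin{equation}\label{crude}
v_j\le1-\Bb_{jl}^2\le2(1-\Bb_{jl})\le2\lambda+2\gamma\|\xb_j-\xb_l\|_2 .
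\end{equation}
A neighbor at distance $h$ thus gives a variance of order $\gamma h$. To cancel the logarithm in Theorem \ref{approx}, we must gain a further factor $\sqrt{\log m}$. In an ellipsoid this is possible at almost all points.

\begin{lemma}[{\bf Few Variances Are Large}]\label{few}
Under the hypotheses of Theorem \ref{main}, the set $J=\{j:v_j>1024\tau\}$ has at most $Cm^{2/3}$ elements.
\end{lemma}
\begin{proof}
Assume that $J$ is nonempty. Then $1024\tau<1$, so $p=\lceil1/(1024\tau)\rceil\le1/(512\tau)$. Put
\[
\beta=2p\gamma\le\frac{\sqrt{\log m}}{256h},\qquad s_0=32\beta^2\le\frac{\log m}{2048h^2}.
\]
By \eqref{power}, $\Bb^{\circ2p}\preceq\Kb_\beta+2p\lambda\Ib$, and $2p\lambda\le1/256$. From now on, restrict all matrices to the indices in $J$. Lemma \ref{had} gives
\begin{equation}\label{flat}
\Kb_\beta\succeq0.38\,\Ib .
\end{equation}
We show that most of the trace of $\Kb_\beta$ lies in a subspace of small dimension.

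Use an eigenbasis of $\Sigma$, discard its null directions, and call the remaining eigenvalues $a_i^2$. Every $\xb\in X$ satisfies $\sum_ix_i^2/a_i^2\le1$. By \eqref{cond},
\begin{equation}\label{radius}
\|\xb\|_2^2\le\|\Sigma\|_2\le h^2m^{1/4}.
\end{equation}
Let $\Lambda$ be the set of multi-indices $\nu$ with $\sum_i\nu_i/a_i^2\le20s_0$. Since $(1-e^{-t})^{-1}\le1+1/t$,
\[
|\Lambda|\le e^{20s_0h^2}\sum_\nu e^{-h^2\sum_i\nu_i/a_i^2}\le e^{20s_0h^2}\prod_i\Big(1+\frac{a_i^2}{h^2}\Big)\le m^{0.26}.
\]
The integers $k_j=\lceil4s_0\|\xb_j\|_2^2\rceil$ take at most $Cm^{1/4}\log m$ values. Let $V\subset\R^J$ be spanned by the vectors $(\xb_j^\nu\one\{k_j=k\})_{j\in J}$, for $\nu\in\Lambda$ and all $k$. Then $\dim V\le Cm^{2/3}$. Let $P$ be the orthogonal projection on $V^\perp$.

Expanding $e^{2s\langle\xb_j,\xb_l\rangle}$ gives
\[
\Gamma_s=\sum_\nu\varphi_\nu\varphi_\nu^\top,\qquad
\varphi_\nu(j)=e^{-s\|\xb_j\|_2^2}\frac{(2s)^{|\nu|/2}\xb_j^\nu}{\sqrt{\nu!}} .
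\]
For fixed $j$, the numbers $\varphi_\nu(j)^2$ form the law of independent Poisson variables $\nu_i$ with means $2sx_{j,i}^2$. Suppose that $s\le s_0$. Under this law, $\sum_i\nu_i/a_i^2$ has mean at most $2s_0$. Markov's inequality gives $\sum_{\nu\notin\Lambda}\|\varphi_\nu\|^2\le|J|/10$.

For $\nu\in\Lambda$, replace $\|\xb_j\|_2^2$ in the exponential by $k_j/(4s_0)$. This produces a vector in $V$, and it multiplies each entry by a number in $[\frac34,1]$. Hence $\|P\varphi_\nu\|^2\le\|\varphi_\nu\|^2/16$. We conclude that
\[
\tr(P\Gamma_s)\le\big(\tfrac1{10}+\tfrac1{16}\big)|J|\qquad(s\le s_0).
\]
For larger $s$, use $\tr(P\Gamma_s)\le|J|$. Since $\Pbb(\beta^2/(2Z^2)>s_0)=\Pbb(|Z|<\frac18)\le\frac1{10}$, formula \eqref{mix} at scale $\beta$ and \eqref{flat} yield
\[
0.38\,(|J|-\dim V)\le\tr(P\Kb_\beta)\le0.27\,|J|.
\]
Thus $|J|\le4\dim V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
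Work on \eqref{event}. By \eqref{crude} and \eqref{radius}, every $v_j$ is at most $6\tau m^{1/8}\sqrt{\log m}$. Apply Cauchy-Schwarz and Theorem \ref{stab} separately outside and inside the set $J$ of Lemma \ref{few}. This gives
\begin{equation}\label{sumr}
\sum_j\|r_j\|\le C\Big(\sqrt{m\tau}+\big(m^{2/3}\,\tau m^{1/8}\sqrt{\log m}\big)^{1/2}\Big)\Ec(\yb)\le C\sqrt{m\tau}\,\Ec(\yb).
\end{equation}

Take $\sigma=h/\sqrt{\log m}$, so that $\gamma\sigma=\tau\le1$. We bound $W(\sigma)$ by the usual comparison with a single Gaussian; cf.\ \cite{Mou}. Let $\bar p$ be the centered normal density with covariance $\sigma^2(\Ib+h^{-2}\Sigma)$. In the eigenbasis of $\Sigma$, Cauchy-Schwarz gives, for $\xb\in X$,
\[
\frac{z_i^2}{1+a_i^2/h^2}\le(z_i-x_i)^2+\frac{h^2x_i^2}{a_i^2}.
\]
In a null direction $x_i=0$, and the last term is omitted. Summing over $i$ yields
\[
p_j^\sigma\le\det(\Ib+h^{-2}\Sigma)^{1/2}\,e^{h^2/(2\sigma^2)}\,\bar p\le m^{5/8}\,\bar p .
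\]
So $W(\sigma)\le m^{5/8}$. Using $W(\sigma_k)\le m$ in Theorem \ref{approx}, we obtain
\[
\Ec(\mathbf f)\le C\sqrt{m/\tau}\,\big(\|f\|_\infty m^{-3/16}+Lh\big).
\]
Theorem \ref{conc} gives $\Ec(\yb-\mathbf f)\le\eps\sqrt{12m/\kappa}$. Since $\Ec$ is a norm, the result follows from \eqref{sumr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fill}]
The closed balls of radius $h_X$ around $X$ cover the connected set $D$. Hence the graph joining points at distance at most $2h_X$ is connected. By \eqref{crude}, $v_j\le4\gamma h_X$ for all $j$. Theorem \ref{stab} bounds the left side by $C\sqrt{\gamma h_X/m}\,\Ec(\mathbf f)$. In the first case, \eqref{energy} and Cauchy-Schwarz in $L^2(\rho_\gamma)$ give $\Ec(\mathbf f)\le\|f\|_\rho$.

In the second case, order the points so that each $j\ge2$ has a neighbor $j'<j$ in the graph. Then $p_*^s\le p_1^s+\sum_{j\ge2}(p_j^s-p_{j'}^s)_+$. Each term of the sum has integral at most $\Pbb(|Z|\le h_X/s)\le h_X/s$. Therefore $W(s)\le1+mh_X/s$.

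Choose $\sigma=\min\{1/\gamma,mh_X\}$. Then $\sigma_kW(\sigma_k)\le mh_X\min\{2,2^{-k}m\}$ for $k\ge0$. Theorem \ref{approx} gives
\[
\Ec(\mathbf f)\le C\sqrt{mh_X/\gamma}\,\big(\|f\|_\infty/\sigma+L\log^{3/2}m\big).
\]
Finally, $h_X/\sigma\le\gamma h_X+1/m$.
\end{proof}

\subsection{Error Bound for Tensor-Product Features}
Inequality \eqref{dom} is not available for this law. We use the ridge for stability, and the random binning representation of the kernel \cite{RR} for approximation.

\begin{proof}[Proof of Theorem \ref{product}]
Here $\Bb\succeq\Ib/2$. The Chernoff argument of Theorem \ref{conc} therefore gives \eqref{event} with probability at least $1-\delta$. By \eqref{loo}, \eqref{cBc} and $v_j\le1$, we have $\sum_j\|r_j\|^2\le C\Ec(\yb)^2$.

Cut each coordinate axis by an independent Poisson process of rate $\gamma$. This divides $\R^n$ into cells, and $\xb_j,\xb_l$ share a cell with probability $(\Kb_\gamma)_{jl}$. Put $b=\gamma\sqrt n=\log m/(8h)$. The expected number of cells meeting a covering ball of radius $h$ is
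\[
(1+2\gamma h/\sqrt n)^n\le e^{2bh}=m^{1/4}.
\]
Thus the number $Y$ of cells meeting $X$ satisfies $\E Y\le\sqrt m$.

Let $\iota(j)$ be the least index in the cell of $\xb_j$, and let $\bar y_j=\E f(\xb_{\iota(j)})$. Cauchy-Schwarz gives
\[
\Big|\sum_j\langle\bar y_j,c_j\rangle\Big|\le\|f\|_\infty\,\E\sum_{\text{cells }E}\Big\|\sum_{j:\,\xb_j\in E}c_j\Big\|\le\|f\|_\infty\sqrt{\E Y}\,\sqrt{\cb^*\Kb_\gamma\cb}.
\]
Set $\Delta_j=\|\xb_{\iota(j)}-\xb_j\|_2$. Since $\|y_j-\bar y_j\|\le L\,\E\Delta_j+\eps$, we obtain
\begin{equation}\label{prodE}
\Ec(\yb)^2\le C\sqrt m\,\|f\|_\infty^2+Cm\big(L^2\max_j\E\Delta_j^2+\eps^2\big).
\end{equation}

It remains to bound $\E\Delta_j^2$. Fix $j$ and $a>0$. Let $\mathbf w=\sqrt n(\xb_{\iota(j)}-\xb_j)$, and let $\Phi(a)$ be the fraction of coordinates with $|w_i|>3a$. Take an optimal cover of radius $a$. For each center $\zb$, define
\[
I_\zb=\{i:\sqrt n\,|z_i-x_{j,i}|>2a\}.
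\]
Suppose that $\xb_{\iota(j)}$ lies in the ball with center $\zb$. Then $|I_\zb|\ge n\Phi(a)$. For each $i\in I_\zb$, the interval of length $a/\sqrt n$ leading from $x_{j,i}$ towards $z_i$ contains no cut. For a fixed center, this has probability $e^{-ba|I_\zb|/n}$. A union bound gives $\Pbb(\Phi(a)>t)\le e^{H(a)-bat}$, and hence $\E\Phi(a)\le(1+H(a))/(ba)$.

If $H(a)=0$, then $\Phi(a)=0$. Otherwise $H(a)\ge\log2$. In both cases, $\E\Phi(a)\le3H(a)/(ba)$. Consequently,
\[
\E\Delta_j^2=\int_0^\infty18a\,\E\Phi(a)\,da\le9h^2+\frac{54}b\int_h^\infty H(a)\,da .
\]
Insert this in \eqref{prodE} and divide by $m$.
\end{proof}

\section{Error Analysis for Random Feature Operator Learning}\label{S4}

Let $m=M+1\ge3$, and write $u_m=u$ for the test input. Let $\pi_q$ be the probability that two of the vectors $S_\Uc u_1,\dots,S_\Uc u_m$ are at distance less than $q$. Note that $\pi_0=0$. Expectations below are over the inputs and the features.

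\begin{theorem}[{\bf Generalization Error Bound for Operator Learning}]\label{operator}
Let Assumption \ref{A:G} hold, and let $\mu$ be any probability measure on $\Kc$. Put $\Sigma=S_\Uc S_\Uc^*$ and $\eps=L\eps_\Uc+\eps_\Vc$. Use isotropic Cauchy features, with parameters satisfying \eqref{width} and \eqref{cond}. There is an event $\Omega$, not depending on $G$, such that $\Pbb(\Omega)\ge1-\delta-\pi_q$ and
\[
\E\big[\one_\Omega\|G(u)-\hat G(u)\|_{L^2}\big]\le C\Big(Lh+\|G\|_\infty M^{-3/16}+\big(1+\sqrt{\tau/\kappa}\big)\eps\Big).
\]
If $\lambda=1$, $q=0$ and $\delta=1/m$, the same bound holds without $\one_\Omega$.
\end{theorem}
\begin{proof}
The points $\xb_j=S_\Uc u_j$ lie in $S_\Uc\Kc=\{\Sigma^{1/2}\zb:\|\zb\|_2\le1\}$. Let $P_\Kc$ be the metric projection in $L^2$ on the closed convex set $\Kc$. It is $1$-Lipschitz. Therefore $f=G\circ P_\Kc\circ R_\Uc$ is $L$-Lipschitz, is bounded by $\|G\|_\infty$, and satisfies $\|f(\xb_j)-G(u_j)\|\le L\eps_\Uc$.

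Since $R_\Vc$ is linear, $\hat G(u)$ is the prediction of \eqref{est} trained on the labels $y_j=R_\Vc S_\Vc G(u_j)$, $j\in[M]$. Define $y_m$ in the same way. Then
\[
\|y_j-f(\xb_j)\|\le\eps,\qquad\|G(u)-\hat G(u)\|\le\|r_m\|+\eps_\Vc.
\]
Let $\Omega$ be the event that the $m$ points are $q$-separated and \eqref{event} holds. Its probability is bounded by conditioning on the inputs and using Theorem \ref{conc}. It is invariant under permutations of the inputs, so
\[
\E\big[\one_\Omega\|r_m\|\big]=\E\Big[\one_\Omega\frac1m\sum_j\|r_j\|\Big].
\]
Theorem \ref{main} gives the first claim.

If $\lambda=1$, compare the ridge objective at $\cb^\sharp$ with its value at zero. This gives $\|\hat G(u)\|\le\sqrt N\|\cb^\sharp\|\le\sqrt M(\|G\|_\infty+\eps_\Vc)$. A complementary event of probability at most $1/m$ thus contributes at most $2(\|G\|_\infty+\eps_\Vc)/\sqrt M$.
\end{proof}

We now take $\Uc=\Hmix([0,1]^d)$, the $d$-fold Hilbert tensor product of $H^1(0,1)$. Up to an equivalent norm, this is the input space of \cite{LNS} on the cube, at a fixed scale. We sample at the centers of a uniform partition into $n=p^d$ cubes. For $M\ge16$, put
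\[
\psi_M=\frac{(\log\log M)^{d-1}}{\log M}.
\]
We use the standard count \cite{DTU}: for $t\ge1$, the number of tuples of positive integers with $i_1\cdots i_d\le t$ lies between $c_dt\log^{d-1}(2t)$ and $C_dt\log^{d-1}(2t)$.

\begin{lemma}\label{mesh}
We have $\eps_\Uc\le C_dn^{-1/d}$. There is a constant $A_d$ such that $h=A_d\psi_M$ satisfies $\det(\Ib+h^{-2}S_\Uc S_\Uc^*)\le m^{1/4}$ for every $n$.
\end{lemma}
\begin{proof}
The embedding $E:H^1(0,1)\to L^2$ has singular values $(1+\pi^2(i-1)^2)^{-1/2}$, which lie in $[1/(\pi i),1/i]$. Let $Q$ be piecewise constant interpolation on $p$ equal cells. Cauchy-Schwarz on each cell gives $\|E-Q\|\le1/p$. As $Q$ has rank $p$, its $i$-th singular value is at most $2/i$.

Now $R_\Uc S_\Uc=Q^{\otimes d}$. Telescoping $E^{\otimes d}-Q^{\otimes d}$ gives $\eps_\Uc\le d\,2^{d-1}/p$. The singular values of $S_\Uc$ are bounded by the numbers $2^d/(i_1\cdots i_d)$. With $T=2^d/h$, the count above and integration by parts give
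\[
\log\det(\Ib+h^{-2}S_\Uc S_\Uc^*)\le C_d\int_1^\infty\frac{T^2\log^{d-1}(2t)}{t^2+T^2}\,dt\le\frac{C_d}h\log^{d-1}\Big(2+\frac1h\Big).
\]
For $h=A_d\psi_M$ and $A_d$ large, this is at most $\frac14\log m$.
\end{proof}

\begin{theorem}[{\bf Optimal Rate in Sobolev Space}]\label{sobolev}
In this setting, let $M\ge16$, $L\le1$ and $\|G\|_\infty\le1$. Put $h=A_d\psi_M$ and $\eps_0=n^{-1/d}+\eps_\Vc$. Statements (a)--(c) hold for every $\mu$.
\begin{enumerate}
\item[(a)] Use isotropic features with $\gamma=\sqrt{\log m}/h$ and $\lambda=0$. Let $0<q\le h$ and $N\ge120(h/q)\,m\log(2m/\delta)$. For an event $\Omega$ of probability at least $1-\delta-\pi_q$,
\[
\E\big[\one_\Omega\|G(u)-\hat G(u)\|_{L^2}\big]\le C_d\big(\psi_M+\sqrt{h/q}\;\eps_0\big).
\]
\item[(b)] With the same feature law, $\lambda=1$ and $N\ge120\,m\log(2m^2)$,
\[
\E\|G(u)-\hat G(u)\|_{L^2}\le C_d(\psi_M+\eps_0).
\]
\item[(c)] Use tensor-product features, with $\lambda$ and $N$ as in (b). For a scale $\gamma$ depending only on $M$, $n$ and $d$,
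\[
\E\|G(u)-\hat G(u)\|_{L^2}\le C_d(\psi_M\log\log M+\eps_0).
\]
\item[(d)] There is a measure $\mu$ for which every estimator has expected error at least $c_d\psi_M$ on some such $G$. This holds even if the estimator is randomized and observes the pairs $(u_j,G(u_j))$ exactly.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Theorem \ref{operator} and Lemma \ref{mesh}. In both, $\tau=1$. We have $\kappa=q/h$ in (a), and $\kappa=1$ in (b).

For (c), we use Belinsky's entropy bound \cite{Bel}; see also \cite[Chapter 6]{DTU}. For $k\ge2$, the unit ball of the periodic space $\Hmix$ can be covered by $2^k$ balls of radius $C_dk^{-1}(\log k)^{d-1/2}$ in the uniform norm. Even reflection transfers this bound to $\Kc$. Thus every encoded sample satisfies
\[
H(a)\le C_da^{-1}\log^{d-1/2}(2+1/a),
\]
and $H(a)=0$ for $a\ge C_d$. Apply Theorem \ref{product} with $h$ replaced by $h'=A_d'\psi_M\sqrt{\log\log M}$. For $A_d'$ large, $H(h')\le\frac14\log m$ and
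\[
\frac{h'}{\log m}\int_{h'}^\infty H(a)\,da\le C_d(\psi_M\log\log M)^2.
\]
Now repeat the proof of Theorem \ref{operator} with $q=0$ and $\delta=1/m$.

Part (d) is a standard packing argument; cf.\ \cite{KLM}. Let $k=\lceil3\log_2m\rceil$. By the count above, the $k$-th singular value $a\le1$ of $E^{\otimes d}$ is at least $c_d\psi_M$. So $\Kc$ contains a $k$-dimensional $L^2$ ball of radius $a$. By comparison of volumes, this ball contains $2^k$ points $w_i$ at mutual distances at least $a/2$. Let $\mu$ be uniform on them.

Fix $g_0\in\Vc$ of unit $L^2$ norm. For independent uniform signs $\xi_i$, set
\[
G_\xi(u)=g_0\sum_i\xi_i\big(a/4-\|u-w_i\|_{L^2}\big)_+ .
\]
The terms are nonzero on disjoint open balls, so $G_\xi$ is $1$-Lipschitz and bounded by $1$. With probability at least $1-M/2^k\ge1/2$, the test point is not a training point. Its sign is then independent of the observations, and any prediction has conditional mean error at least $a/4$. Hence some choice of signs gives expected error at least $a/8$.
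\end{proof}

\begin{remark}
Consider the measure in (d) and a mesh with $\eps_\Uc\le a/8$. For $q=\min\{h,a/4\}\ge c_dh$, we have $\pi_q\le\binom m2 2^{-k}\le1/m$. The lower bound therefore already occurs in a case where (a) applies with $O(M\log(M/\delta))$ features.
\end{remark}

\begin{remark}
The packing in (d) also shows that any $M$ inputs have $L^2$ fill-in distance $h_{\mathbf u}\ge a/4\ge c_d\psi_M$ in $\Kc$. Suppose that $G(\Kc)\subset\Kc$ and that the outputs are recovered by piecewise constants on a uniform mesh. Lemma \ref{mesh} gives $\eps_0\le C_d(h_X+h_Y)$, where $h_X$ and $h_Y$ are the fill-in distances of the meshes. Then (b), and (a) with $q\ge c_dh$, bound the mean error by
\[
C_d\,(h_{\mathbf u}+h_X+h_Y).
\]
In contrast with \eqref{old}, the constant depends only on $d$, and $h_{\mathbf u}$ may be taken as the smallest fill-in distance of any $M$ inputs.
\end{remark}

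\section{Conclusion}
Min-norm interpolation with isotropic Cauchy features learns Lipschitz operators on a Sobolev ball at the optimal worst-case rate, with constants independent of the mesh. The proof combines an energy bound for Lipschitz labels, a stability estimate for leave-one-out residuals, and a count of large conditional variances. A ridge removes the need for separated inputs. For tensor-product features, our result needs the ridge and loses a factor of $\log\log M$. We do not know whether either restriction is necessary.

\end{document}
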